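# Local Information Privacy Beyond the Principal Singular Vector: Guarantees at Every Leakage Level and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the release of useful data $Y$ under a Local Information Privacy (LIP) constraint of level $\epsilon$ on hidden private data $X$, with mutual information as the utility. For an invertible leakage matrix and small $\epsilon$, Zamani, Sadeghi and Skoglund approximate this problem and build a mechanism from a principal singular vector. Their bound can miss the optimum by a factor proportional to the alphabet size. We give polynomial-time mechanisms whose guarantees refer to the true optimum, hold for every $\epsilon$, and do not deteriorate as the alphabets grow.

The guarantees depend on a normalized leakage $\kappa$, which is below one throughout the range studied previously. We achieve any fraction of the optimal utility below
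$$\frac{2/\pi}{(1+\min\{1,\kappa\})\max\{e^\epsilon,\kappa\}^2}.$$
Conversely, for every rational $\kappa>0$, exceeding $(2/\pi)/\max\{1,\kappa\}^2$ is NP-hard. As $\epsilon\to0$, the two fractions differ by a factor of at most two, and for $\chi^2$-utility the gap disappears. For mutual information they meet as $\kappa\to0$. We also treat rectangular leakage matrices and the max-lift criterion.

## I. Introduction

An agent holds useful data $Y$ and releases a randomized version $U$ of it. The data $Y$ is correlated with private data $X$, which the agent cannot see. The release should make $I(U;Y)$ large, and no output may change the probability of any value of $X$ by more than a factor $e^{\pm\epsilon}$. This requirement is known as Local Information Privacy (LIP).

In [2], the case $\epsilon=0$ is reduced to a linear program. In [3], the LIP problem is solved by vertex enumeration, which takes exponential time. In [4], a local quadratic approximation turns the design under a point-wise $\chi^2$-criterion into a singular value problem. In [1], which is our starting point, this method is applied to LIP. The approximate problem is solved there for binary alphabets, and is bounded through one singular vector for larger ones. Later work considers multi-level [5], sparse [6] and $\alpha$-lift [7] criteria, and [6] uses a semidefinite program (SDP) for the sparse case.

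For local differential privacy, binary mechanisms are shown in [8] to be optimal at high privacy. In [9], which is the closest work on complexity, the ratio $2/\pi$ is obtained for mutual information as $\epsilon\to0$ and is shown to be optimal under a uniform prior. In that model the protected variable is the input of the mechanism, and the design reduces to a quadratic form on a full cube, where the algorithm of [11] and the hardness result of [12] apply. In [10], the privacy funnel with mutual information leakage is shown to be NP-hard.

LIP with hidden private data has two further constraints. First, the perturbations lie in a *section* of the cube, and sign rounding leaves that section. The general method of [13] handles sections, but loses a factor of order $\log|\mathcal X|$. Second, a posterior on $X$ must come from a nonnegative posterior on $Y$. This constraint is inactive in the range of [1], and we show that it governs the complexity outside that range.

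We first replace the local approximation by inequalities that are valid for every $\epsilon$. We then take two approaches. The first uses one small SDP and loses a factor $\pi$ on the quadratic problem for square leakage matrices (Theorem 1). For tall matrices its loss is logarithmic in the difference $|\mathcal X|-|\mathcal Y|$. The second uses a lifted SDP and brings the loss arbitrarily close to $\pi/2$ whenever this difference is fixed (Theorem 2). A converse shows that the constant $2/\pi$ and the quadratic decay in the normalized leakage are both unavoidable (Theorem 3).

## II. System Model and Problem Formulation

Let $P_{XY}$ be a distribution on finite alphabets with positive marginals and $|\mathcal Y|\ge2$. We write $[v]$ for the diagonal matrix with diagonal $v$, and $e_x$ for a standard basis vector. Logarithms are natural. For $\epsilon>0$, the problem is
$$g(\epsilon)\triangleq\sup_{P_{U|Y}}\Big\{I(U;Y):\ X-Y-U,\ \ \Big|\log\frac{P_{X|U}(x|u)}{P_X(x)}\Big|\le\epsilon\ \ \forall x,u\Big\}.\tag{1}$$
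Except in Section V-C, the leakage matrix $P_{X|Y}$ has full column rank. We put
$$a\triangleq e^\epsilon-1,\qquad b\triangleq1-e^{-\epsilon}=ae^{-\epsilon},\qquad r\triangleq|\mathcal X|-|\mathcal Y|+1 .$$

**Remark 1.** The setting of [1] is $r=1$. Without full column rank, positive utility is possible under perfect privacy [2], so $g$ has no quadratic regime.

**Remark 2.** In algorithmic statements, $P_{XY}$ and $e^\epsilon$ are rational inputs. Our algorithms are randomized. Their output always satisfies LIP exactly, and the utility guarantee holds with probability at least $0.99$.

## III. Preliminaries and Background

We begin with the result to be improved. Let $r=1$ and $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$. Let $\sigma_{\max}$ be the largest singular value of $W$. For $\epsilon$ below a threshold $\max\{c_1',c_2'\}$, [1, Theorem 2 and Lemma 3] state that $g(\epsilon)=P_2+o(\epsilon^2)$, where
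$$\tfrac12\epsilon^2\sigma_{\max}^2\lambda_1\lambda_2\le P_2\le\tfrac12a^2\sigma_{\max}^2.\tag{2}$$
Here $\lambda_1$ and $\lambda_2$ are the largest feasible scalings of the principal singular vector and of its negative. The left inequality is an equality for binary alphabets.

We work with relative perturbations. Call $f\in\mathbb R^{\mathcal Y}$ *centered* if $P_Y^Tf=0$, and put $\|f\|_Y^2=\sum_yP_Y(y)f(y)^2$. Let $T(x,y)=P_{Y|X}(y|x)$. Since $[P_X]T=P_{X|Y}[P_Y]$, the matrix $T$ is injective. Given a mechanism, define
$$f_u=\frac{P_{Y|U=u}}{P_Y}-1,\qquad z_u=\frac{P_{X|U=u}}{P_X}-1 .$$
Each $f_u$ is centered, $f_u\ge-1$, and $\mathbb Ef_U=0$. The Markov chain and the LIP constraint give
$$z_u=Tf_u,\qquad -b\le z_u\le a.\tag{3}$$
With $\phi(s)=(1+s)\log(1+s)-s$, the utility is
$$I(U;Y)=\sum_{u,y}P_U(u)P_Y(y)\,\phi(f_u(y)).\tag{4}$$
The *$\chi^2$-utility* is $\mathbb E\|f_U\|_Y^2$.

Let $\mathcal E=\{Tf:f\text{ centered}\}$. This subspace of $\mathbb R^{\mathcal X}$ has codimension $r$. We give it the Euclidean norm $\|Tf\|_*=\|f\|_Y$, with inner product $\langle\cdot,\cdot\rangle_*$. For $r=1$ we have $\mathcal E=\{z:P_X^Tz=0\}$ and $\|z\|_*=\|W[\sqrt{P_X}]z\|_2$. Put $\mathcal B=\mathcal E\cap[-1,1]^{\mathcal X}$ and
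$$\omega\triangleq\max_{z\in\mathcal B}\|z\|_*^2,\qquad S\triangleq\max\big\{\mathbb E\|\xi\|_*^2:\ \xi\in\mathcal E\text{ random},\ \mathbb E\xi(x)^2\le1\ \forall x\big\}.\tag{5}$$
The second problem is an SDP in the matrix $\mathbb E\xi\xi^T$, and $\omega\le S$. Finally, define
$$M\triangleq\max_{Tf\in\mathcal B}\|f\|_\infty,\qquad \kappa\triangleq aM,\qquad\bar\kappa\triangleq\min\{1,\kappa\},$$
$$t\triangleq\min\Big\{b,\frac1M\Big\}=\frac{a}{\max\{e^\epsilon,\kappa\}}.\tag{6}$$
We call $\kappa$ the *normalized leakage*. It is computed by $|\mathcal Y|$ linear programs.

**Proposition 1.** *We have $e^\epsilon\le1+\kappa$. If $r=1$, then $S\le\sigma_{\max}^2$, and $\epsilon<\max\{c_1',c_2'\}$ implies $\kappa<1$.*

*Proof.* The matrix $T$ is stochastic, so $M\ge1$ and $a\le\kappa$. Let $r=1$. Then $\mathbb E\|\xi\|_*^2\le\sigma_{\max}^2\sum_xP_X(x)\mathbb E\xi(x)^2$, which gives the second claim.

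By the definitions in [1], the condition on $\epsilon$ reads $a\min\{m_1,m_2\}<\min_yP_Y(y)$, where
$$m_1=\max_y\sum_x|P_{X|Y}^{-1}(y,x)|P_X(x),\qquad m_2=1/\sigma_{\min}(P_{X|Y}).$$
If $z=Tf\in\mathcal B$, every entry of $[P_Y]f=P_{X|Y}^{-1}[P_X]z$ is at most $\min\{m_1,m_2\}$ in absolute value. Hence $aM<1$. ∎

We use the following known results. For a positive semidefinite (PSD) matrix $A$, let $\operatorname{opt}(A)=\max_{\|s\|_\infty\le1}s^TAs$.

- **(F1)** [11] If $\mathbb E\xi(i)^2\le1$ for all $i$, then $\mathbb E\,\xi^TA\xi\le\frac\pi2\operatorname{opt}(A)$.
- **(F2)** [12, Theorem 1.3, in the gap form proved in Sections 3.1 and 4.1] For each $\tau>0$, given a rational PSD matrix $A$, it is NP-hard to distinguish $\operatorname{opt}(A)\ge1$ from $\operatorname{opt}(A)\le2/\pi+\tau$.
- **(F3)** [14, main theorem with two colors] Fix an integer $Q\ge2$ and $\tau>0$. Given a $2Q$-uniform hypergraph, it is NP-hard to distinguish two cases. In the first, some coloring $\chi$ by $\pm1$ has $|\sum_{v\in e}\chi(v)|\le2$ on every hyperedge $e$. In the second, every set with at least a $\tau$ fraction of the vertices contains a hyperedge.
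- **(F4)** [15] Every $r$-dimensional subspace of $\mathbb R^m$ is the column space of an $m\times r$ matrix whose nonzero rows $c_x$ satisfy $\sum_xc_xc_x^T/\|c_x\|_2=I_r$.
- **(F5)** [16] If $G_1,G_2$ are jointly Gaussian with correlation $\rho$, then $|\operatorname{Cov}(h_1(G_1),h_2(G_2))|\le|\rho|\sqrt{\operatorname{Var}h_1(G_1)\operatorname{Var}h_2(G_2)}$.

We also use the Gaussian regression identity. If $G$ is standard normal and jointly Gaussian with $\xi$, then
$$\operatorname{Cov}(h(G),\xi)=\mathbb E[Gh(G)]\operatorname{Cov}(G,\xi).\tag{7}$$

## IV. Main Results

We first bound (1) in terms of $\omega$ and $S$. We then present two ways of finding a good point of $\mathcal B$, followed by the converse.

### A. Non-Asymptotic Bounds on (1)

**Lemma 1.** *For every $z=Tf\in\mathcal B$, the binary mechanism*
$$P_{U|Y}(\pm1|y)=\tfrac12\big(1\pm tf(y)\big)\tag{8}$$
*is feasible in (1). Its $\chi^2$-utility is $t^2\|z\|_*^2$, and $I(U;Y)\ge\frac12t^2\|z\|_*^2$.*

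*Proof.* Since $t\le1/M$, (8) is a valid kernel. Since $f$ is centered, $U$ is uniform and $f_{\pm1}=\pm tf$. Constraint (3) follows from $t\le b\le a$. The bound on $I(U;Y)$ follows from (4) and
$$\frac{\phi(s)+\phi(-s)}2=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\ge\frac{s^2}2,\qquad|s|\le1.\qquad∎$$

**Lemma 2.** *Every feasible mechanism satisfies*
$$I(U;Y)\le\frac{1+\bar\kappa}2\,\mathbb E\|f_U\|_Y^2,\qquad \mathbb E\|f_U\|_Y^2\le\min\{a^2\omega,\ abS\}.$$

*Proof.* Taylor's formula gives $\phi(s)=s^2\int_0^1\frac{1-v}{1+vs}\,dv$. The integral is decreasing and convex in $s$. It equals $1$ at $s=-1$ and $\frac12$ at $s=0$. Therefore
$$\phi(s)\le\frac{1+c}2s^2\qquad\text{for }c\in[0,1],\ s\ge-c.\tag{9}$$
By (3), $z_u/a\in\mathcal B$. Hence $\|f_u\|_Y^2\le a^2\omega$ and $f_u\ge-\bar\kappa$, and (9) gives the first inequality. Next, $\mathbb E[(a-z_U(x))(b+z_U(x))]\ge0$ and $\mathbb Ez_U=0$ yield $\mathbb Ez_U(x)^2\le ab$. Thus $z_U/\sqrt{ab}$ is feasible for $S$. ∎

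**Corollary 1.** *If $\kappa\le1$, then*
$$(1+\kappa)^{-2}\le\frac{g(\epsilon)}{\frac12\omega\epsilon^2}\le(1+\kappa)^3.$$

*Proof.* Here $t=b$. Apply Lemmas 1 and 2 with $b\le\epsilon\le a\le(1+\kappa)b$. ∎

So $\omega/2$ is the exact coefficient of $\epsilon^2$ for every alphabet size, and the relative error depends only on $\kappa$.

### B. First Approach: A Single Semidefinite Program

Our rounding step draws a Gaussian vector $\xi\in\mathcal E$ and solves the linear program
$$H(\xi)\triangleq\max_{z\in\mathcal B}\langle z,\xi\rangle_*.\tag{10}$$
We analyze it through an auxiliary vector $\zeta$, which the algorithm never computes. The idea of tracking only the part of $\zeta$ that is linear in $\xi$ goes back to Rietz's method; see [17].

**Lemma 3.** *Let $\xi\in\mathcal E$ follow a finite mixture of Gaussian laws, with $V=\mathbb E\|\xi\|_*^2>0$. Suppose that a random vector $\zeta\in\mathcal E$ and constants $\alpha,\beta>0$ satisfy*
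$$\mathbb E\zeta\xi^T=\alpha\,\mathbb E\xi\xi^T,\qquad\mathbb E\|\zeta\|_\infty^2\le\beta^2.\tag{11}$$
*Then $v\triangleq(\alpha/\beta)^2V\le\omega$. Moreover, for some component of the mixture and every $\eta\in(0,1)$, a sample from that component gives a maximizer $z$ of (10) with $\|z\|_*^2\ge(1-\eta)v$, with probability at least $\frac13(\eta v/\omega)^2$.*

*Proof.* We have
$$\alpha V=\mathbb E\langle\zeta,\xi\rangle_*\overset{(a)}\le\mathbb E\big[\|\zeta\|_\infty H(\xi)\big]\overset{(b)}\le\beta\sqrt{\mathbb EH(\xi)^2},$$
where (a) uses $\zeta\in\|\zeta\|_\infty\mathcal B$ and (b) is the Cauchy–Schwarz inequality. Put $R=H(\xi)^2/\|\xi\|_*^2$, with $R=0$ at $\xi=0$. Then $R\le\|z\|_*^2\le\omega$ and $\mathbb E[R\|\xi\|_*^2]\ge vV$. Hence $v\le\omega$.

Some component, with expectation $\mathbb E'$ and $V'=\mathbb E'\|\xi\|_*^2>0$, has $\mathbb E'[R\|\xi\|_*^2]\ge vV'$. A scalar Gaussian $N$ of any mean satisfies $\mathbb EN^4\le3(\mathbb EN^2)^2$. Minkowski's inequality then gives $\mathbb E'\|\xi\|_*^4\le3V'^2$. If $p$ is the probability of $R\ge(1-\eta)v$ under this component, we obtain
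$$vV'\le(1-\eta)vV'+\omega\sqrt{3p}\,V',$$
which is the stated bound on $p$. ∎

Define
$$C_1\triangleq\pi,\qquad C_r\triangleq2\log r+5\quad(r\ge2).$$

**Lemma 4.** *Let $\xi\in\mathcal E$ be a zero-mean Gaussian vector with $\mathbb E\xi(x)^2\le1$ for all $x$. Then (11) holds for some $\zeta\in\mathcal E$ with $(\beta/\alpha)^2\le C_r$. For $r\ge2$ this is true for every subspace of codimension $r$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every $\epsilon>0$,*
$$\frac{t^2S}{2C_r}\le g(\epsilon)\le\frac{1+\bar\kappa}2\,abS.\tag{12}$$
*For $\eta\in(0,1)$, a feasible binary mechanism with*
$$I(U;Y)\ge\frac{(1-\eta)\,e^\epsilon}{C_r(1+\bar\kappa)\max\{e^\epsilon,\kappa\}^2}\;g(\epsilon)\tag{13}$$
*can be found in time polynomial in the input length and $1/\eta$.*

*Proof.* Let $\xi$ be the zero-mean Gaussian vector whose covariance solves the SDP in (5). Lemmas 3 and 4 give $\omega\ge S/C_r$, so (12) follows from Lemmas 1 and 2. Since $S\ge\omega$, the best of $O(C_r^2/\eta^2)$ independent solutions of (10) has $\|z\|_*^2\ge(1-\eta)S/C_r$ with the required probability. Use this $z$ in (8). Then (13) follows from Lemma 1, (12) and (6). ∎

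**Remark 3.** For $\kappa\le1$, the fraction in (13) is at least $(1-\eta)/(C_r(1+\kappa)^2)$. By Proposition 1, it is therefore at least $(1-\eta)/(4\pi)$ on every instance covered by [1, Theorem 2]. Section VI shows that (2) admits no constant guarantee of this kind.

### C. Second Approach: A Lifted Semidefinite Program

We now strengthen the relaxation by a lift of Lovász–Schrijver type [19]. Fix a depth $d\ge1$. For every word $w$ of length at most $d$ over the alphabet $\mathcal X\times\{\pm1\}$, introduce a PSD matrix $N_w$ indexed by $\{o\}\cup\mathcal X$, with range in $\mathbb R\oplus\mathcal E$. We require
$$N_\emptyset(o,o)=1,\qquad N_w(x,x)\le N_w(o,o)\quad\forall w,x,\tag{14}$$
and, for all $|w|<d$ and all $x$,
$$N_{w(x,+1)}+N_{w(x,-1)}=N_w,\qquad\big(N_{w(x,+1)}-N_{w(x,-1)}\big)e_o=N_we_x.\tag{15}$$
The objective is that of the SDP in (5), evaluated on the $\mathcal X\times\mathcal X$ block of $N_\emptyset$. For any $z\in\mathcal B$, the matrices
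$$N_w=\prod_{(x,s)\in w}\frac{1+sz(x)}2\ \binom1z\binom1z^{T}$$
are feasible. Hence the optimal value is at least $\omega$.

If $N_w(o,o)=0$, then $N_w=0$ by (14). Otherwise $N_w/N_w(o,o)$ is the second moment matrix of $(1,\xi)$ for a Gaussian vector $\xi\sim\mathcal N(\mu_w,\Sigma_w)$ in $\mathcal E$, and $\mu_w(x)^2+\Sigma_w(x,x)\le1$.

**Lemma 5.** *Take a feasible solution of (14)–(15) with value $V$. There is a vector $\xi$, distributed as a mixture of the laws $\mathcal N(\mu_w,\Sigma_w)$, such that $\mathbb E\|\xi\|_*^2=V$ and (11) holds for some $\zeta\in\mathcal E$ with*
$$\alpha=\sqrt{2/\pi},\qquad\beta=1+\sqrt6\,r\,d^{-1/4}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Fix $r$ and $\eta>0$. There is a polynomial-time algorithm that, for every $P_{XY}$ with this $r$ and every $\epsilon>0$, finds a feasible binary mechanism with*
$$I(U;Y)\ge\frac{2/\pi-\eta}{(1+\bar\kappa)\max\{e^\epsilon,\kappa\}^2}\;g(\epsilon).\tag{16}$$
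*For $\chi^2$-utility the same guarantee holds without the factor $1+\bar\kappa$.*

*Proof.* Choose $d=O(r^4/\eta^4)$ so that $(\alpha/\beta)^2\ge2/\pi-\eta/2$ in Lemma 5. The lifted SDP has $O((2|\mathcal X|)^d)$ blocks. Solve it, draw $O(1/\eta^2)$ samples from each law $\mathcal N(\mu_w,\Sigma_w)$, and solve (10) for each sample. By Lemmas 3 and 5, the best solution has $\|z\|_*^2\ge(2/\pi-\eta)\omega$ with the required probability. Now apply Lemma 1, the bound $a^2\omega$ of Lemma 2, and (6). ∎

**Remark 4.** Both SDPs are bounded. In a basis of $\mathcal E$ they also have explicit strictly feasible points, obtained by averaging the rank-one solutions of $0$ and of the small multiples $\pm z_i$ of the basis vectors. Hence feasible solutions of any prescribed accuracy can be computed in polynomial time. The ratio $R$ in Lemma 3 is Lipschitz in the direction of $\xi$, so sampling with finite precision suffices. These errors are absorbed in $\eta$. They do not affect privacy, because (10) is solved exactly.

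### D. Converse: The Limits of Efficient Design

The next lemma realizes an arbitrary invertible matrix as a privacy problem. For $f\in\mathbb R^{\{0,\dots,m\}}$, write $\bar f=(f(1),\dots,f(m))$.

**Lemma 6.** *Let $B$ be an invertible $m\times m$ matrix, let $q$ be a positive probability vector, and let $\tau\in(0,\frac12]$, all rational. In polynomial time one can construct $P_{XY}$ on $\{0,\dots,m\}^2$ and $\epsilon>0$ such that $P_{X|Y}$ is invertible, $P_Y=(1-\tau,\tau q)$, $a\le\tau$, and every centered $f$ satisfies*
$$\|Tf\|_\infty=a\|B^{-1}\bar f\|_\infty,\qquad\|f\|_\infty=\|\bar f\|_\infty,\qquad P_Y(0)f(0)^2\le2\tau^2\sum_jq(j)\bar f(j)^2.$$
*In particular, $\kappa=\max_{\|z\|_\infty\le1}\|Bz\|_\infty$.*

*Proof.* Let $P_X=(\frac12,\frac1{2m},\dots,\frac1{2m})$. Let $D$ be the linear map that annihilates constants and sends a centered $f$ to $(-\frac1m\sum_jz(j),\,z)$, where $z=B^{-1}\bar f$. Then $P_X^TD=0$.

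Choose a rational $a\in(0,\tau]$ of polynomial bit length such that $T=\mathbf 1P_Y^T+aD$ has positive entries, and put $\epsilon=\log(1+a)$. We have $T\mathbf 1=\mathbf 1$ and $P_X^TT=P_Y^T$. So $P_{XY}=[P_X]T$ has marginals $P_X$ and $P_Y$.

On centered vectors $T=aD$, which gives the first identity. It also shows that $T$ is invertible, since $T$ fixes constants and maps centered vectors injectively into $\{z:P_X^Tz=0\}$. The other two claims follow from $f(0)=-\frac\tau{1-\tau}q^T\bar f$. ∎

**Theorem 3.** *Fix a rational $\kappa_0>0$ and $\eta>0$, and let*
$$\rho=\frac{2/\pi+\eta}{\max\{1,\kappa_0\}^2}.$$
*On instances with invertible $P_{X|Y}$, $\kappa=\kappa_0$ and $\epsilon\le\eta$, it is NP-hard to compute a number in $[\rho g(\epsilon),g(\epsilon)]$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a feasible mechanism with utility at least $\rho g(\epsilon)$, whatever its number of outputs. The same holds for $\chi^2$-utility.*

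*Proof.* The reduction applies Lemma 6 to a product of the instances in (F2) and (F3). It is given in Appendix B. ∎

**Remark 5.** By Proposition 1, the fractions in Theorems 2 and 3 differ by a factor of at most $8$ as $\eta\to0$. So the best efficiently achievable fraction, in the worst case over invertible instances with a given $\kappa$, has order exactly $\min\{1,\kappa^{-2}\}$. It tends to $2/\pi$ as $\kappa\to0$. If instead $\epsilon\to0$ with $\kappa$ fixed, the gap is $1+\bar\kappa\le2$. In that limit the threshold for $\chi^2$-utility is exactly $\frac2\pi\min\{1,\kappa^{-2}\}$.

## V. Discussion

### A. Geometrical Interpretation

The number $\omega$ is the squared radius of the polytope $\mathcal B$. The lower bound in (2) follows one fixed line to the boundary of the feasible set. If the singular vector is concentrated on a few symbols, this line leaves the set early. The upper bound in (2) replaces the constraints $z(x)^2\le1$ by their average under $P_X$. By SDP duality,
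$$S=\min_\nu\ \sup_{z\in\mathcal E\setminus\{0\}}\frac{\|z\|_*^2}{\sum_x\nu(x)z(x)^2},$$
where $\nu$ ranges over distributions on $\mathcal X$. Thus $S$ is still a squared principal singular value, taken with the best weighting of the private symbols. For $r=1$, this reweighted value is within a factor $\pi$ of $\omega$.

### B. The Max-Lift Criterion

Under max-lift, (3) is relaxed to $z_u\le a$. For $r=1$ the feasible set is then a simplex, and the problem has a closed-form solution for small $\epsilon$. For $X=Y$, the mechanism below is the high-privacy mechanism of [22].

**Proposition 2.** *Let $r=1$, $z^x=a(\mathbf 1-e_x/P_X(x))$ and $f^x=T^{-1}z^x$. If $f^x\ge-1$ for all $x$, then the mechanism with $P_U=P_X$ and perturbations $f^x$ is optimal under max-lift. For fixed $P_{XY}$, its utility is $\frac12a^2(\|W\|_F^2-1)+O(\epsilon^3)$.*

*Proof.* The mechanism is feasible because $z^x\in\mathcal E$, $z^x\le a$ and $\sum_xP_X(x)z^x=0$. For any feasible mechanism, $\theta_u(x)=P_X(x)(1-z_u(x)/a)$ is a distribution. It satisfies $z_u=\sum_x\theta_u(x)z^x$ and $\mathbb E\theta_U=P_X$. Optimality now follows from (4) and the convexity of $\phi$. The expansion follows from $\sum_xP_X(x)z^x(z^x)^T=a^2([P_X]^{-1}-\mathbf 1\mathbf 1^T)$ and $W\sqrt{P_X}=\sqrt{P_Y}$. ∎

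All singular values of $W$ are at least one. Hence the upper bound $\frac12a^2\sigma_{\max}^2$ stated for max-lift in [1, Lemma 5] is valid only for binary alphabets.

### C. Arbitrary Leakage Matrices

The first approach also gives a guarantee with no rank assumption. Let $\Lambda$ be the largest entry of any centered $f\ge-1$ with $-b\le Tf\le a$. Then $\Lambda\le1/\min_yP_Y(y)$, and $\Lambda\le\kappa$ whenever $\kappa$ is defined.

**Proposition 3.** *For every $P_{XY}$ and $\epsilon>0$, a feasible binary mechanism with*
$$I(U;Y)\ge\frac{(1-\eta)\,g(\epsilon)}{2C_{|\mathcal X|+1}\max\{e^\epsilon,\Lambda\}}$$
*can be found in time polynomial in the input length and $1/\eta$.*

*Proof.* The subspace $\mathcal E'=\{(f,Tf/b):f\text{ centered}\}$ has codimension $|\mathcal X|+1$. Give it the norm $\|f\|_Y$, and let $S'$ be the corresponding SDP value in (5). As in Lemma 1, each point of $\mathcal E'$ in the unit cube gives a feasible kernel $\frac12(1\pm f)$ with utility at least $\frac12\|f\|_Y^2$. Lemmas 3 and 4 find such a point with $\|f\|_Y^2\ge(1-\eta)S'/C_{|\mathcal X|+1}$.

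As in Lemma 2, every feasible mechanism has $\mathbb Ef_U(y)^2\le\Lambda$ and $\mathbb E(z_U(x)/b)^2\le e^\epsilon$. So (9) with $c=1$ gives $g(\epsilon)\le\max\{e^\epsilon,\Lambda\}S'$. ∎

This does not conflict with Theorem 3, where $\kappa$ stays fixed while the alphabets grow.

## VI. Numerical Examples

**Example 1.** Take the instance of [1], with $P_{X|Y}=\begin{bmatrix}1/4&2/5\\3/4&3/5\end{bmatrix}$ and $P_Y=(1/4,3/4)$. The set $\mathcal B$ is a segment, and its endpoints correspond to $f=\pm(-29/3,\,29/9)$. So $M=29/3$ and $\omega=S=841/27\approx31.15$, while $\sigma_{\max}^2\approx54.78$. At $\epsilon=0.01$, Lemmas 1 and 2 certify
$$1.54\times10^{-3}\le g(\epsilon)\le1.71\times10^{-3}.$$

**Example 2.** Let both marginals be uniform on an even number $K$ of symbols. For $\ell>1$ and $w=(e_1-e_2)/\sqrt2$, let
$$P_{X|Y}=T=\tfrac12\Big(I+\tfrac1K\mathbf 1\mathbf 1^T-\big(1-\tfrac1\ell\big)ww^T\Big).$$
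Then $W=T^{-1}$ has $\sigma_{\max}=2\ell$, with singular vector $w$. We get $\lambda_1=\lambda_2=\frac b\epsilon\sqrt{2/K}$, so the lower bound in (2) is $4\ell^2b^2/K$. On the other hand,
$$\|z\|_*^2=\frac4K\big(\|z\|_2^2+(\ell^2-1)(w^Tz)^2\big).$$
A balanced sign vector with $z(1)=-z(2)$ attains both maxima in (5). Thus $\omega=S=4+8(\ell^2-1)/K$, and $M=2\ell$.

For $\ell=2$ and $b\le1/4$, Lemma 1 gives $g(\epsilon)\ge(2+12/K)b^2$. This is $(K+6)/8$ times the lower bound in (2). For $\ell=\sqrt K$, we have $S<12$ while $\sigma_{\max}^2=4K$. So each side of (2) can be off by a factor of order $K$.

## VII. Conclusion

For invertible leakage matrices, a binary mechanism computed in polynomial time attains a fraction of the optimal LIP utility that is bounded below in terms of the normalized leakage $\kappa$ alone. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best such fraction tends to $2/\pi$ for small $\kappa$ and has order $\kappa^{-2}$ for large $\kappa$. We have not determined the exact constant for mutual information at a fixed $\kappa>0$. We also prove no converse for the dependence on $r$ in Theorem 1.

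## Appendix A

### A correction map

Both proofs move a vector back into $\mathcal E$. Apply (F4) to the standard orthogonal complement of $\mathcal E$. This gives a matrix $\Gamma$ with rows $c_x$ and $\mathcal E=\ker\Gamma^T$. Taking traces in (F4) shows that $\nu(x)=\|c_x\|_2/r$ is a distribution. Define
$$(\Pi z)(x)=c_x^T\Gamma^Tz/\|c_x\|_2,$$
with value $0$ when $c_x=0$. By (F4), $\Gamma^T\Pi=\Gamma^T$. So $I-\Pi$ maps into $\mathcal E$, and it fixes $\mathcal E$. Moreover,
$$\|\Pi z\|_\infty^2\le\|\Gamma^Tz\|_2^2\le r\sum_x\nu(x)z(x)^2.\tag{17}$$
For the second inequality, take a unit vector $y$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_xz(x)c_x^Ty\Big)^2\le\Big(\sum_x\|c_x\|_2z(x)^2\Big)\sum_{x:c_x\ne0}\frac{(c_x^Ty)^2}{\|c_x\|_2},$$
and the last sum equals one.

Now suppose that $\xi\in\mathcal E$, $\mathbb E\zeta_0\xi^T=\alpha\mathbb E\xi\xi^T$ and $\|\zeta_0\|_\infty\le h$. Then $\zeta=(I-\Pi)\zeta_0$ lies in $\mathcal E$ and satisfies (11) with the same $\alpha$ and
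$$\beta=h+\big(\mathbb E\|\Pi\zeta_0\|_\infty^2\big)^{1/2}.\tag{18}$$

### Proof of Lemma 4

*Case $r=1$.* Put $\Delta(x,x')=\big(\mathbb E(\xi(x)-\xi(x'))^2\big)^{1/2}$ and
$$\zeta(x)=\frac1{\sqrt2}\sum_{x'}P_X(x')\,\Delta(x,x')\operatorname{sgn}\big(\xi(x)-\xi(x')\big).$$
By antisymmetry, $P_X^T\zeta=0$, so $\zeta\in\mathcal E$. Using the Cauchy–Schwarz inequality and then $P_X^T\xi=0$, we get
$$\zeta(x)^2\le\frac12\sum_{x'}P_X(x')\Delta(x,x')^2=\frac12\Big(\mathbb E\xi(x)^2+\sum_{x'}P_X(x')\mathbb E\xi(x')^2\Big)\le1 .$$
By (7),
$$\mathbb E[\zeta(x)\xi]=\frac1{\sqrt2}\sqrt{\frac2\pi}\sum_{x'}P_X(x')\,\mathbb E\big[(\xi(x)-\xi(x'))\xi\big]=\frac1{\sqrt\pi}\,\mathbb E[\xi(x)\xi].$$
Thus (11) holds with $\alpha=1/\sqrt\pi$ and $\beta=1$.

*Case $r\ge2$.* We truncate, as in [18], and then apply the correction map. Write $\xi(x)=\sigma_xG_x$ with $0\le\sigma_x\le1$ and $G_x$ standard normal. Let $h=\sqrt{2\log r+2}\ge1.84$. Let $\zeta_0(x)$ be $\sigma_x$ times the truncation of $G_x$ to $[-h,h]$.

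By (7), $\mathbb E\zeta_0\xi^T=\alpha\mathbb E\xi\xi^T$ with $\alpha=\Pr(|G|\le h)$. Since $he^{-h^2/2}\le0.34$ in this range,
$$1-\alpha\le\sqrt{2/\pi}\,e^{-h^2/2}/h\le0.3/h^2 .$$
Since $\Pi\zeta_0=\Pi(\zeta_0-\xi)$, (17) gives
$$\mathbb E\|\Pi\zeta_0\|_\infty^2\le r\,\mathbb E(|G|-h)_+^2\le\frac{2re^{-h^2/2}}{\sqrt{2\pi}}\int_0^\infty s^2e^{-hs}ds=\frac4{e\sqrt{2\pi}\,h^3}\le\frac{0.36}{h^2}.$$
By (18) and $h^{-2}\le0.3$,
$$\frac\beta\alpha\le h\,\frac{1+0.6h^{-2}}{1-0.3h^{-2}}\le h+\frac1h .$$
Hence $(\beta/\alpha)^2\le h^2+3=C_r$. ∎

### Proof of Lemma 5

Step 1 is the conditioning argument of [20], [21], run with the weights $\nu$. Step 2 modifies the biased threshold rounding of [21] so that means and covariances shrink by the same factor.

*Step 1: the mixture.* Generate a random word, starting from $\emptyset$. At $w$, draw $x\sim\nu$. Then draw $s=\pm1$ with probability $N_{w(x,s)}(o,o)/N_w(o,o)$, and move to $w'=w(x,s)$. By (15), the matrices $N_w/N_w(o,o)$ form a martingale. Also by (15), conditionally on $w$ and $x$,
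$$\mathbb Es=\mu_w(x),\qquad\mathbb E\mu_{w'}=\mu_w,\qquad\operatorname{Cov}\big(s,\mu_{w'}(x')\big)=\Sigma_w(x,x').$$
Since $\operatorname{Var}s\le1$, the conditional variance of $\mu_{w'}(x')$ is at least $\Sigma_w(x,x')^2$.

The potential $\sum_{x'}\nu(x')\mu_w(x')^2$ lies in $[0,1]$. Its expected increase at $w$ is at least $\sum_{x,x'}\nu(x)\nu(x')\Sigma_w(x,x')^2$. Stop at an independent uniform length in $\{0,\dots,d-1\}$. Summing the increases and applying the Cauchy–Schwarz inequality, the stopped word $w$ satisfies
$$\mathbb E\sum_{x,x'}\nu(x)\nu(x')|\Sigma_w(x,x')|\le d^{-1/2}.\tag{19}$$
Given $w$, draw $\xi\sim\mathcal N(\mu_w,\Sigma_w)$. The martingale property gives $\mathbb E\|\xi\|_*^2=V$.

*Step 2: rounding one coordinate.* Condition on $w$, and write $\xi(x)=\mu+\sigma G_x$ with $\sigma\ge0$ and $\mu^2+\sigma^2\le1$. Define $\vartheta$ by $\int_0^\vartheta e^{-s^2/2}ds=\mu$. Since $\int_0^{1.3}e^{-s^2/2}ds>1$, we have $|\vartheta|<1.3$ and $e^{\vartheta^2}<6$. Furthermore,
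$$\mu^2=2\int_0^{|\vartheta|}e^{-s^2/2}\int_0^se^{-v^2/2}\,dv\,ds\ge2\int_0^{|\vartheta|}se^{-s^2}ds=1-e^{-\vartheta^2}.$$
Hence $\lambda=\sigma e^{\vartheta^2/2}$ satisfies $0\le\lambda\le1$ and $\lambda^2\le6\sigma^2$. With $\alpha=\sqrt{2/\pi}$, put
$$\zeta_0(x)=(1-\lambda)\alpha\mu+\lambda\operatorname{sgn}(G_x+\vartheta)\in[-1,1].$$
We have $\mathbb E\operatorname{sgn}(G+\vartheta)=\alpha\mu$ and $\mathbb E[G\operatorname{sgn}(G+\vartheta)]=\alpha e^{-\vartheta^2/2}$. Therefore
$$\mathbb E\zeta_0(x)=\alpha\mu,\qquad\mathbb E[G_x\zeta_0(x)]=\alpha\sigma,\qquad\operatorname{Var}\zeta_0(x)\le6\sigma^2 .$$
By (7) and (F5),
$$\mathbb E[\zeta_0\xi^T\mid w]=\alpha(\mu_w\mu_w^T+\Sigma_w),\qquad\big|\operatorname{Cov}(\zeta_0(x),\zeta_0(x')\mid w)\big|\le6|\Sigma_w(x,x')|.$$
Averaging the first identity over $w$ gives $\mathbb E\zeta_0\xi^T=\alpha\mathbb E\xi\xi^T$.

*Step 3: correction.* Since $\mu_w\in\mathcal E$, the vector $\Gamma^T\zeta_0$ has conditional mean zero. So
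$$\mathbb E\big[\|\Gamma^T\zeta_0\|_2^2\mid w\big]=\sum_{x,x'}c_x^Tc_{x'}\operatorname{Cov}(\zeta_0(x),\zeta_0(x')\mid w)\le6r^2\sum_{x,x'}\nu(x)\nu(x')|\Sigma_w(x,x')|.$$
By (17) and (19), $\mathbb E\|\Pi\zeta_0\|_\infty^2\le6r^2d^{-1/2}$. Now apply (18) with $h=1$. ∎

## Appendix B

### Proof of Theorem 3

Fix an integer $Q\ge\max\{2,\kappa_0\}$ and a small rational constant $\tau\in(0,\min\{\frac12,\kappa_0,\eta\}]$. Apply the reductions behind (F2) and (F3) to the same SAT formula. They give an $n\times n$ matrix $A$ and a $2Q$-uniform hypergraph on a vertex set $\mathcal V$. Either both are in the first case of the respective statement, or both are in the second.

Add $\frac\tau nI$ to $A$. Then $A$ is positive definite, and $\operatorname{opt}(A)\ge1$ or $\operatorname{opt}(A)\le2/\pi+2\tau$, respectively. A rational $LDL^T$ factorization gives $A=cF^T[p]F$, where $c>0$, $F$ is invertible, and $p$ is a positive probability vector. Choose a rational $\gamma>0$ with $\gamma\|Fs\|_\infty\le\tau$ for all $s\in[-1,1]^n$.

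*Construction.* There are *main* coordinates $(v,i)$ for $v\in\mathcal V$ and $i\le n$. There are also *check* coordinates $(e,i,\pm)$ for each hyperedge $e$ and $i\le n$. Write $z_v\in\mathbb R^n$ for the block of $z$ at $v$, and let $z_e=\frac1{2Q}\sum_{v\in e}z_v$. Define $B$ by
$$(Bz)_v=\gamma Fz_v,\qquad(Bz)(e,i,\pm)=\kappa_0\big(\pm(1-\tau)z_e(i)+\tau z(e,i,\pm)\big).$$
This matrix is block triangular and invertible, and $\max_{\|z\|_\infty\le1}\|Bz\|_\infty=\kappa_0$.

Let $q(v,i)=(1-\delta)p(i)/|\mathcal V|$, and spread the remaining mass $\delta$ evenly over the check coordinates. Put $\theta=(1-\delta)\gamma^2/c$, and choose the rational $\delta>0$ so small that $\delta\kappa_0^2\le\tau\theta$. Define
$$\Phi(z)=\frac1{|\mathcal V|}\sum_vz_v^TAz_v .$$
For $\|z\|_\infty\le1$, the main coordinates contribute exactly $\theta\Phi(z)$ to $\sum_jq(j)(Bz)(j)^2$. The check coordinates contribute at most $\tau\theta$.

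All these numbers have polynomial bit length. Lemma 6, applied to $(B,q,\tau)$, gives an invertible instance with $\kappa=\kappa_0$ and $\epsilon\le a\le\tau$.

*Satisfiable case.* Let $\chi$ be the coloring from (F3), and let $s$ attain $\operatorname{opt}(A)$. Put $z_v=\chi(v)s$, and set the check coordinates of $z$ to zero. Then $\Phi(z)\ge1$ and $|z_e(i)|\le1/Q$.

The centered $f$ with $\bar f=Bz$ therefore satisfies $\|f\|_\infty\le1$, $\|Tf\|_\infty\le a$ and $\|f\|_Y^2\ge\tau\theta$. So the kernel $\frac12(1\pm e^{-\epsilon}f)$ is feasible. As in Lemma 1,
$$g(\epsilon)\ge\frac{\tau\theta}{2(1+\tau)^2},\tag{20}$$
and the optimal $\chi^2$-utility is at least twice this bound.

*Unsatisfiable case.* Take any feasible mechanism and any output $u$, and let $z=B^{-1}\bar f_u$. By (3) and Lemma 6, $\|z\|_\infty\le1$.

The condition $f_u\ge-1$ at the two coordinates $(e,i,\pm)$ gives $(1-\tau)|z_e(i)|\le1/\kappa_0+\tau$. We also have $|z_e(i)|\le1$. Hence
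$$|z_e(i)|\le h\triangleq\frac{\min\{1,1/\kappa_0\}+\tau}{1-\tau}\qquad\forall e,i.$$
For each $i$, neither $\{v:z_v(i)>h\}$ nor $\{v:z_v(i)<-h\}$ can contain a hyperedge. So each of these sets holds less than a $\tau$ fraction of the vertices.

Write $z=z'+z''$, where $z'$ is the coordinatewise truncation of $z$ to $[-h,h]$. Then $\Phi(z')\le h^2\operatorname{opt}(A)$. For a uniformly random $v$, we have $\mathbb Ez_v''(i)^2\le2\tau$ for every $i$. So (F1) gives $\Phi(z'')\le\pi\tau\operatorname{opt}(A)$. Since $\sqrt\Phi$ is a seminorm,
$$\Phi(z)\le\Phi_0\triangleq\big(h+\sqrt{\pi\tau}\big)^2\big(2/\pi+2\tau\big).$$

On the main coordinates $|f_u|\le\tau$, so (9) gives $\phi(f_u)\le\frac{1+\tau}2f_u^2$ there. On the check coordinates and on the symbol $0$ we use $\phi(f_u)\le f_u^2$. Summing the three contributions and averaging over $u$ gives
$$g(\epsilon)\le\tau\theta\Big(\frac{1+\tau}2\Phi_0+\tau+2\tau(\Phi_0+\tau)\Big).\tag{21}$$
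In the same way, the $\chi^2$-utility is at most $\tau\theta(1+2\tau)(\Phi_0+\tau)$.

*The gap.* For either utility, the ratio of the upper bound in the second case to the lower bound in the first depends only on $\tau$ and $\kappa_0$. As $\tau\to0$, it tends to $\frac2\pi\min\{1,\kappa_0^{-2}\}$. Fix $\tau$ so that the ratio is strictly below $\rho$. Then a number in $[\rho g(\epsilon),g(\epsilon)]$ decides the formula, and likewise for $\chi^2$-utility. The utility of an explicit mechanism can be evaluated to polynomially many bits in polynomial time, which gives the statement about mechanisms. ∎
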